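# Exact and Approximate Probabilistic Consistency of Classifiers with Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that takes the class prevalence as an input supports uncertainty quantification (UQ) when its labels are compatible with some family of class-conditional densities. Patrone and Kearsley found necessary conditions for this compatibility, constructed the densities for two classes, and left the multiclass problem open. We solve that problem and prove a quantitative version valid for every measurable classifier. We first introduce a randomized check of monotonicity that uses two evaluations. If it fails with probability $\epsilon$, and the label frequencies differ from the prevalence by $\nu$ in total variation, then the classifier is within distance $8\sqrt\epsilon+2\nu$ of the Bayes classifier of explicit, normalized densities. The constants do not depend on the number $K$ of classes, and the exponent $1/2$ is optimal. We then show that a classifier is exactly Bayes if and only if it is monotone throughout the probability simplex and no mixture of its induced likelihoods strictly dominates another. Finally, we show that testing consistency with a given population to accuracy $\delta$ takes $\Theta(\sqrt K/\delta^2)$ evaluations.

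## 1. Introduction

Estimates of aleatoric uncertainty presuppose that a classifier describes some probability model. Patrone and Kearsley [1] made this premise precise by studying classifiers $\hat C(r,q)$ that depend on both an input $r$ and a prevalence vector $q$. Their framework raises three questions: (i) which classifiers are Bayes optimal for some class-conditional densities; (ii) is a classifier that rarely violates the relevant conditions close to a Bayes classifier; and (iii) how many evaluations are needed to find out?

Reference [1] gives a partial answer to the first question. It extracts pairwise density ratios from the prevalences at which a label switches, and shows that self-consistent ratios obey the law of total probability. However, its multiclass result [1, Prop. 3] assumes that densities with these ratios exist. Existence is proved only for two classes, a compact input space, and a positive, bounded ratio [1, Prop. 4]. A further difficulty is that the hypotheses must hold exactly. The networks trained in Ref. [1] violate both monotonicity and self-consistency at some inputs, so these results do not apply to them.

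This paper answers all three questions. We assign to any classifier a *monotonicity defect* $\epsilon$, a *normalization defect* $\nu$, and a distance $\mathcal D$ to the Bayes classifiers compatible with a given test population. Our main result, Prop. 2, is that

$$
\max\{\epsilon/3,\ \nu\}\ \le\ \mathcal D\ \le\ 8\sqrt{\epsilon}+2\nu \tag{1}
$$

for every number of classes. Only measurability is assumed, and the densities that achieve the upper bound are explicit.

Three further results accompany Eq. (1). First, Prop. 3 gives necessary and sufficient conditions for a classifier to be exactly Bayes. This settles the problem posed in Sec. 4.2 of Ref. [1], including its measurability and normalization issues. Second, the square root cannot be improved, even for classifiers assembled from monotone pairwise ones (Example 1). Third, Eq. (1) yields a test of consistency whose cost is optimal in both the accuracy and the number of classes (Prop. 4).

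The main idea is to avoid pairwise ratios, of which there are $K(K-1)/2$, and to sample the prevalence so that a Bayes classifier reports the winner of a race between exponential clocks. For an arbitrary classifier, we study the density of the time shown on the selected clock. Approximate monotonicity makes this density approximately submultiplicative, which bounds its Laplace transform from below. The errors are additive over the classes, so $K$ never enters. The selected clock is then nearly as early as the first one, and so it usually is the first one.

Our analysis concerns the existence of a probability model that explains a classifier. It uses no true labels, so it cannot establish that this model generated the data. Distances are also measured under a particular law on prevalences, which Remark 1 justifies.

Several ingredients have a history. Averaging labels over the prevalence is the probing method of Langford and Zadrozny [2] when $K=2$. The exponential race is classical [3], and the coupling bound in Lemma 1 appears in Angel and Spinka [4, Prop. 5]. In logarithmic coordinates, our exact monotonicity condition is the weak monotonicity of mechanism design, and Lemma 5 is in substance a known characterization [5, 6]. Our normalization condition is the no-arbitrage condition of Dalang, Morton, and Willinger [7], and Lemma 6 uses the argument of Rogers [8]; see Ref. [9] for a related condition on posteriors. Thus Prop. 3 adapts known tools. To our knowledge, the stability estimate is new. Its closest relatives are the linearity test [10] and the dimension-free AND test of Filmus, Lifshitz, Minzer, and Mossel [11]. The latter also combines random inputs by a coordinatewise minimum, but concerns Boolean-valued functions. Our proof instead makes robust a Laplace-transform inequality for "new better than used" lifetimes [12], and ends with a margin argument of the kind used in Ref. [13].

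The paper is organized as follows. Section 2 defines the quantities in Eq. (1) and relates them to UQ. Section 3 proves stability at a fixed input. Section 4 contains the main results. Section 5 treats sharpness and the cost of testing, and Sec. 6 discusses limitations and open directions.

### 1.1. On Conventions and Notation

- The classes are $\mathbb K=\{1,\dots,K\}$ with $K\ge2$, and $X^K$ is the probability simplex. We write $\|p-p'\|=\frac12\sum_j|p_j-p_j'|$.
- The input space $\Gamma$ carries a nonzero, $\sigma$-finite measure $\mu$. A **classifier** is a jointly measurable map $\hat C:\Gamma\times X^K\to\mathbb K$.
- A **model** is a family of probability densities $P_1,\dots,P_K:\Gamma\to[0,\infty)$ with $\sum_jP_j(r)>0$ for all $r$. Their supports may differ.
- We call $\hat C$ a **Bayes classifier** of the model if, for all $r\in\Gamma$ and $q\in X^K$,
$$
\hat C(r,q)\in\operatorname*{argmax}_k\ q_kP_k(r). \tag{2}
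$$
- As in Ref. [1], $q$ is a variable prevalence and $\chi$ is a fixed test prevalence. We take $\chi$ in the interior of $X^K$. The symbol $Q$ denotes a positive probability density on $\Gamma$.
- The symbols $\wedge$ and $\mathbb I$ denote the coordinatewise minimum and the indicator function. The vectors $E$ and $E'$ are independent, and each has $K$ independent exponential coordinates of rate one.

## 2. Global Perspective on Consistency

### 2.1. Overview: what is a nearly Bayes classifier?

The monotonicity and self-consistency conditions of Ref. [1] involve only the edges of $X^K$. When $K\ge3$, a classifier can be altered at will in the interior without affecting them. A characterization therefore needs a condition on the whole simplex. We require that a label never switch to a class whose odds against it have fallen.

**Definition 1.** A classifier is **fully monotone** if, for every $r$, every interior $q$, and every $q'\in X^K$,

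$$
\hat C(r,q)=j,\quad \hat C(r,q')=k\qquad\Longrightarrow\qquad q_jq_k'\ge q_kq_j'. \tag{3}
$$

To say that this condition usually holds, we need a law on prevalences.

**Definition 2.** For $x\in(0,\infty)^K$, let $q(x)\in X^K$ have coordinates proportional to $\chi_k/x_k$. The **reference law** $\pi_\chi$ is the law of $q(E)$. The **induced posterior** of $\hat C$ is

$$
\eta_j(r)=\Pr[\hat C(r,q(E))=j]. \tag{4}
$$

The law $\pi_\chi$ is the Concrete distribution at unit temperature [14], and it has full support. For $\chi=(1/2,1/2)$ it is uniform. By Fubini's theorem, $\eta:\Gamma\to X^K$ is measurable.

**Definition 3.** A **monotonicity trial** at $r$ proceeds as follows.

1. Draw $E$, $E'$, and an independent uniform $\lambda\in(0,1)$. Set $A=E/\lambda$, $B=E'/(1-\lambda)$, and $Z=A\wedge B$.
2. Evaluate $J=\hat C(r,q(Z))$. Set $Y=A$ if $A_J<B_J$, and $Y=B$ otherwise.
3. The trial **fails** if $\hat C(r,q(Y))\ne J$.

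We denote the failure probability by $\epsilon(r)$.

Since $Y_J=Z_J$ and $Y\ge Z$, passing from $q(Z)$ to $q(Y)$ raises the odds of no class against $J$. The trial checks that the label survives this change. The vector $Z$ has the law of $E$, so each of $q(A)$, $q(B)$, and $q(Z)$ has law $\pi_\chi$.

Now consider a test population with prevalence $\chi$ whose inputs have density $Q$.

**Definition 4.** The **monotonicity defect** and **normalization defect** are

$$
\epsilon=\int \epsilon(r)Q(r)\,d\mu,\qquad \nu=\|\bar\eta-\chi\|,\qquad\text{where }\ \bar\eta=\int\eta(r)Q(r)\,d\mu. \tag{5}
$$

The distance $d(\hat C,C^\star)$ between two classifiers is the probability that they disagree at $(r,q)$, where $r\sim Q$ and $q\sim\pi_\chi$ are independent. We let $\mathcal D$ be the infimum of $d(\hat C,C^\star)$ over Bayes classifiers $C^\star$ of models satisfying $\sum_j\chi_jP_j=Q$.

### 2.2. Consequences for UQ

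Both defects can be estimated from unlabeled inputs and hard class assignments. Moreover, a small distance determines the inherent uncertainty, which for a posterior $p$ is $1-\max_jp_j$. We show below that the induced posterior $\eta^\star$ of a Bayes classifier $C^\star$ is its true posterior. Two random labels disagree with probability at least the total variation distance between their laws, so

$$
\int\Big|\max_j\eta_j-\max_j\eta_j^\star\Big|\,Q\,d\mu\ \le\ \int\|\eta-\eta^\star\|\,Q\,d\mu\ \le\ d(\hat C,C^\star). \tag{6}
$$

Thus Eq. (1) guarantees that a nearby model exists when the defects are small, and Eq. (6) shows that all nearby models assign nearly the same uncertainty.

## 3. Fundamental Estimates at a Fixed Input

### 3.1. Bayes Classifiers Revisited: An Exponential Race

For $p\in X^K$, let $I_p(x)$ be the least index maximizing $p_k/x_k$. At $x=E$ the maximizer is almost surely unique.

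**Lemma 1.** *For any $j$ and any $c_k\in[0,\infty]$,*

$$
\Pr[E_k>c_kE_j\ \text{for all }k\ne j]=\Big(1+\sum_{k\ne j}c_k\Big)^{-1}. \tag{7}
$$

*Consequently, $\Pr[I_p(E)=j]=p_j$ and $\Pr[I_p(E)\ne I_{p'}(E)]\le2\|p-p'\|$.*

*Proof.* Conditioning on $E_j$ gives Eq. (7). Taking $c_k=p_k/p_j$ gives the first consequence when $p_j>0$, and the case $p_j=0$ is immediate. If $p_j,p_j'>0$, Eq. (7) also gives

$$
\Pr[I_p(E)=I_{p'}(E)=j]=\Big(\sum_k\max\Big\{\frac{p_k}{p_j},\frac{p_k'}{p_j'}\Big\}\Big)^{-1}\ge\frac{\min\{p_j,p_j'\}}{\sum_k\max\{p_k,p_k'\}}.
$$

With $h=\|p-p'\|$, the right side sums over $j$ to $(1-h)/(1+h)\ge1-2h$. ∎

Maximizing $q(x)_kP_k(r)$ is the same as maximizing $\chi_kP_k(r)/x_k$. Hence a Bayes classifier $C^\star$, with any rule for ties, satisfies

$$
C^\star(r,q(E))=I_{\eta^\star(r)}(E)\ \text{ almost surely},\qquad \eta_j^\star(r)=\frac{\chi_jP_j(r)}{\sum_k\chi_kP_k(r)}. \tag{8}
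$$

By Lemma 1, $\eta^\star$ is its induced posterior.

**Remark 1.** No other law on the interior of $X^K$ turns the labels of every Bayes classifier into samples from its posterior at prevalence $\chi$. Indeed, this requirement prescribes $\Pr[q_k/q_1\le P_1/P_k\text{ for all }k]$ for every positive vector $(P_k)$, and so fixes the joint distribution function of the ratios $q_k/q_1$.

### 3.2. Extracting Information about a Single Class

For the rest of this section, fix $r$ and write $f(x)=\hat C(r,q(x))$ and $\eta=\eta(r)$. The function $f$ is measurable and satisfies $f(cx)=f(x)$ for $c>0$. Fix a class $j$, and let $\epsilon_j$ be the probability that the trial fails with $J=j$. Then $\sum_j\epsilon_j=\epsilon(r)$.

Call a random vector a **$t$-vector** if its $j$th coordinate is $1$ and its other coordinates are independent exponentials of rate $t$. The minimum of an $s$-vector and an independent $s'$-vector is an $(s+s')$-vector. For $0<s<t$, define

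$$
W(t)=e^{-t}\Pr[f(T_t)=j],\qquad v(s,t)=e^{-t}\Pr[f(T_s)\ne j,\ f(T_s\wedge T'_{t-s})=j], \tag{9}
$$

where subscripts give the rates and $T_s,T'_{t-s}$ are independent. Also set

$$
V(t)=\int_0^tv(s,t)\,ds,\qquad m(t)=\frac2{t^2}\int_0^ts\,v(s,t)\,ds. \tag{10}
$$

The function $v$ records violations of monotonicity. The next lemma shows that $W$ is submultiplicative up to these violations.

**Lemma 2.** *For bounded measurable $\phi$,*

$$
\mathbb E\big[\phi(E_j)\,\mathbb I(f(E)=j)\big]=\int_0^\infty\phi(t)W(t)\,dt,\qquad \epsilon_j=\int_0^\infty m(t)\,dt. \tag{11}
$$

*In particular, $\int_0^\infty W=\eta_j$. Moreover, for $0<s<a<t$,*

$$
W(t)\le W(s)W(t-s)+v(s,t)+v(t-s,t), \tag{12a}
$$
$$
v(s,t)\le v(a,t)+v(s,a), \tag{12b}
$$
$$
v(s,t)\le v(a,t)+v(t-a,t)+W(t-a)\,v(s,a). \tag{12c}
$$

*Proof.* Given $E_j=t$, the vector $E/t$ is a $t$-vector. This proves the first identity.

For the second, the symmetry $(\lambda,A,B)\mapsto(1-\lambda,B,A)$ gives

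$$
\epsilon_j=2\Pr[A_j<B_j,\ f(Z)=j,\ f(A)\ne j].
$$

Given $\lambda$, the variable $A_j$ has sub-density $\lambda e^{-t}$ on the event $A_j<B_j$. Condition on $A_j=t<B_j$. Then $A/t$ is a $\lambda t$-vector, and $Z/t$ is its minimum with an independent $(1-\lambda)t$-vector. Hence

$$
\epsilon_j=\int_0^\infty\!\!\int_0^12\lambda\,v(\lambda t,t)\,d\lambda\,dt=\int_0^\infty m(t)\,dt.
$$

To prove Eq. (12a), take independent vectors $T,T'$ of rates $s$ and $t-s$. If $f(T\wedge T')=j$, then either $f(T)=f(T')=j$, or $f(T)\ne j$, or $f(T')\ne j$. After multiplication by $e^{-t}$, the probabilities of these cases are bounded by the three terms on the right.

Finally, take independent $T,T',T''$ of rates $s$, $a-s$, and $t-a$. Then $v(s,t)$ is $e^{-t}$ times the probability that $f(T)\ne j$ and $f(T\wedge T'\wedge T'')=j$. The part of this event on which $f(T\wedge T')\ne j$ contributes at most $v(a,t)$. On the remainder, $f(T)\ne j$ and $f(T\wedge T')=j$, so it contributes at most $e^{-(t-a)}v(s,a)$. This proves Eq. (12b). Now split the remainder according to $f(T'')$. The part with $f(T'')\ne j$ contributes at most $v(t-a,t)$. By independence, the part with $f(T'')=j$ contributes at most $W(t-a)v(s,a)$. This proves Eq. (12c). ∎

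Integrating Eq. (12a) over $s$ produces the error $V$. The trial controls only $m$, which gives little weight to small $s$. Equations (12b) and (12c) close this gap.

**Lemma 3.** *For every $u>0$,*

$$
\int_0^\infty V(t)\,\frac{1-e^{-ut}}t\,dt\le(3+2u\eta_j)\,\epsilon_j. \tag{13}
$$

*Proof.* Let $H(t)=\int_0^tV(a)\,da$. For $0<a<t$, integrating Eq. (12b) over $s\in(0,a)$ gives

$$
V(t)\le V(a)+a\,v(a,t)+\int_a^tv(s,t)\,ds.
$$

Average this uniformly over $a\in(0,t)$. Each of the last two terms averages to $t\,m(t)/2$, so $V(t)\le H(t)/t+t\,m(t)$. Since $0\le V(t)\le t$, the function $H(t)/t$ is locally absolutely continuous on $(0,\infty)$ and tends to zero at the origin. Its derivative is $[V(t)-H(t)/t]/t\le m(t)$ almost everywhere. Therefore

$$
H(t)\le t\,\epsilon_j. \tag{14}
$$

Next, use Eq. (12c) in the same way to obtain

$$
V(t)\le W(t-a)V(a)+a\,v(a,t)+a\,v(t-a,t)+\int_a^tv(s,t)\,ds.
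$$

Average over $a$ with density $2(t-a)/t^2$. The last three terms become integrals of $v(s,t)$ against the weights

$$
\frac{2s(t-s)}{t^2},\qquad\frac{2s(t-s)}{t^2},\qquad\frac{s(2t-s)}{t^2}.
$$

Each weight is at most $2s/t$, so

$$
V(t)\le3t\,m(t)+F(t),\qquad F(t)=\int_0^t\frac{2(t-a)}{t^2}W(t-a)V(a)\,da. \tag{15}
$$

For $b>0$, we have $2b/(a+b)^2=\int_a^\infty4b/(c+b)^3\,dc$. Tonelli's theorem and Eq. (14) thus give

$$
\int_0^\infty\frac{2b\,V(a)}{(a+b)^2}\,da=\int_0^\infty\frac{4b\,H(c)}{(c+b)^3}\,dc\le\epsilon_j\int_0^\infty\frac{4bc}{(c+b)^3}\,dc=2\epsilon_j.
$$

Substituting $b=t-a$, we find $\int_0^\infty F\le2\epsilon_j\int_0^\infty W=2\eta_j\epsilon_j$. To finish, multiply the inequality in Eq. (15) by $(1-e^{-ut})/t$ and integrate. Bound this factor by $1/t$ in the first term and by $u$ in the second. ∎

For the rule $I_\eta$, one has $W(t)=e^{-t/\eta_j}$. We can now compare a general $W$ with this exponential.

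**Lemma 4.** *If $\eta_j>0$, then*

$$
\int_0^\infty e^{-t/(2\eta_j)}W(t)\,dt\ \ge\ \tfrac23\eta_j-8\epsilon_j. \tag{16}
$$

*Proof.* Let $L$ and $\tilde V$ be the Laplace transforms of $W$ and $V$. Both are smooth on $[0,\infty)$, because $W(t)\le e^{-t}$ and $V(t)\le te^{-t}$. Integrating Eq. (12a) over $s\in(0,t)$ gives $tW(t)\le(W*W)(t)+2V(t)$, and hence

$$
-L'\le L^2+2\tilde V,\qquad L(0)=\eta_j.
$$

The function $L_0(u)=\eta_j/(1+u\eta_j)$ satisfies $-L_0'=L_0^2$ with the same initial value. Wherever $L_0>L$, we therefore have

$$
(L_0-L)'\le L^2-L_0^2+2\tilde V\le2\tilde V.
$$

If $L_0(u)>L(u)$, integrate from the last zero of $L_0-L$ before $u$. Lemma 3 gives

$$
L_0(u)-L(u)\le2\int_0^u\tilde V(w)\,dw=2\int_0^\infty V(t)\frac{1-e^{-ut}}t\,dt\le(6+4u\eta_j)\epsilon_j.
$$

The bound also holds trivially if $L_0(u)\le L(u)$. Taking $u=1/(2\eta_j)$ proves Eq. (16). ∎

### 3.3. Combining the Classes

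Equation (16) is linear in $\eta_j$ and $\epsilon_j$, so it can be summed without introducing a factor of $K$.

**Proposition 1 (Pointwise Stability).** *For every classifier and every $r\in\Gamma$,*

$$
\Pr\big[\hat C(r,q(E))\ne I_{\eta(r)}(E)\big]\le8\sqrt{\epsilon(r)}.
$$

*Proof.* Classes with $\eta_j=0$ are almost surely selected by neither rule. If only one class has $\eta_j>0$, the claim follows. Otherwise, consider the independent exponential clocks $E_j/\eta_j$ with $\eta_j>0$, whose rates sum to one. Let $M$ and $M+\Delta$ be the smallest and second smallest of these. Let $I=I_\eta(E)$, and let $S=E_{f(E)}/\eta_{f(E)}\ge M$ be the selected clock.

Summing Eq. (16) and using Eq. (11) gives $\mathbb E\,e^{-S/2}\ge\frac23-8\epsilon(r)$. Since $M$ is exponential of rate one, $\mathbb E\,e^{-M/2}=\frac23$. Thus

$$
\mathbb E\big[e^{-M/2}-e^{-S/2}\big]\le8\epsilon(r). \tag{17}
$$

The integrand is nonnegative. On the event $\mathcal B=\{f(E)\ne I\}$, it is at least $G=e^{-M/2}(1-e^{-\Delta/2})$.

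By lack of memory, the gap $\Delta$ is exponential of rate $1-\eta_I\le1$ given $(I,M)$. For $0\le y<1$, it follows that

$$
\Pr[1-e^{-\Delta/2}\le y\mid I,M]\le1-(1-y)^2\le2y.
$$

The bound $2y$ is trivial for $y\ge1$. Hence $\Pr[G\le g]\le2g\,\mathbb E\,e^{M/2}=4g$ for all $g\ge0$. Writing $\delta=\Pr[\mathcal B]$, we conclude from Eq. (17) that

$$
8\epsilon(r)\ge\int_0^\infty\Pr[\mathcal B,\ G>g]\,dg\ge\int_0^{\delta/4}(\delta-4g)\,dg=\frac{\delta^2}8.\qquad∎
$$

## 4. Consistency in the Multiclass Setting

Proposition 1 produces a posterior at each input. These posteriors need not come from densities that integrate to one. We first correct them for a given test population, and then determine when no correction is needed.

### 4.1. Constructing a Bayes Classifier from an Arbitrary One

**Construction 1 (Normalizing the Induced Posterior).** If $\nu=0$, set $\eta^\star=\eta$. Otherwise, we transfer probability from classes that are predicted too often to those predicted too rarely. Let $c_j=\chi_j/\bar\eta_j$ if $\bar\eta_j>\chi_j$, and $c_j=1$ otherwise. Define

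$$
h(r)=\sum_k(1-c_k)\eta_k(r),\qquad\eta_j^\star(r)=c_j\eta_j(r)+h(r)\,\frac{(\chi_j-\bar\eta_j)_+}{\nu}. \tag{18}
$$

Since $\sum_j(\chi_j-\bar\eta_j)_+=\nu$, we have $\eta^\star(r)\in X^K$. Also $\|\eta(r)-\eta^\star(r)\|=\sum_j(\eta_j-\eta_j^\star)_+\le h(r)$, and $\int hQ\,d\mu=\nu$. In either case, therefore,

$$
\int\|\eta-\eta^\star\|Q\,d\mu\le\nu,\qquad\int\eta_j^\star Q\,d\mu=\min\{\bar\eta_j,\chi_j\}+(\chi_j-\bar\eta_j)_+=\chi_j.
$$

The functions $P_j=Q\eta_j^\star/\chi_j$ thus form a model with $\sum_j\chi_jP_j=Q$. They are bounded if $Q$ is. Let $C^\star$ be the Bayes classifier of this model that resolves ties by the least index. Q.E.F.

**Proposition 2 (Stability of Probabilistic Consistency).** *For every $K\ge2$, every classifier $\hat C$, every interior $\chi$, and every positive density $Q$,*

$$
\max\{\epsilon/3,\ \nu\}\ \le\ \mathcal D\ \le\ 8\sqrt\epsilon+2\nu.
$$

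*The classifier of Construction 1 satisfies $d(\hat C,C^\star)\le8\sqrt\epsilon+2\nu$.*

*Proof.* By Prop. 1, Lemma 1, and Eq. (8), the classifier of Construction 1 disagrees with $\hat C$ at input $r$ with probability at most

$$
8\sqrt{\epsilon(r)}+2\|\eta(r)-\eta^\star(r)\|.
$$

Integrating against $Q$ and applying Jensen's inequality gives the upper bound.

For the lower bound, let $C^\star$ be any Bayes classifier, with posterior $\eta^\star$. Its trial almost surely succeeds, because the unique maximizer of $\eta_k^\star/Z_k$ is also the unique maximizer of $\eta_k^\star/Y_k$. The trials for $\hat C$ and $C^\star$ have the same outcome whenever the two classifiers agree at $q(A)$, $q(B)$, and $q(Z)$. Each of these points has law $\pi_\chi$, so $\epsilon\le3d(\hat C,C^\star)$.

If in addition $\sum_j\chi_jP_j=Q$, then Eq. (8) shows that the random label $C^\star(r,q)$ has law $\chi$. The label $\hat C(r,q)$ has law $\bar\eta$, so $\nu\le d(\hat C,C^\star)$. ∎

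### 4.2. Deciding Whether a Classifier Is Exactly Bayes

We now turn to the problem left open in Ref. [1]. No density $Q$ is given, and $\chi$ is any interior point chosen for convenience. We call $\ell_j=\eta_j/\chi_j$ the **induced likelihoods**.

#### 4.2.1. Self-Consistency from Monotonicity

The case $\epsilon(r)=0$ of Prop. 1 shows that self-consistency need not be assumed separately.

**Lemma 5.** *If $\hat C$ is fully monotone, then $\hat C(r,q)\in\operatorname{argmax}_kq_k\ell_k(r)$ for every $r$ and every $q\in X^K$.*

*Proof.* Fix $r$ and define $f$ as in Sec. 3.2. For $j\ne k$, let $c_{j,k}=\inf\{x_k/x_j:f(x)=j\}$. By Eq. (3), $f(y)=k$ implies $y_k/y_j\le c_{j,k}$. A failed trial with $f(Z)=j$ and $f(Y)=k$ therefore satisfies

$$
c_{j,k}\le Z_k/Z_j\le Y_k/Y_j\le c_{j,k}.
$$

This has probability zero, so $\epsilon(r)=0$. By Prop. 1, the conclusion holds for $\pi_\chi$-almost every $q$, and hence on a dense set.

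Suppose it fails at $q'$. Then $k=\hat C(r,q')$ satisfies $q_k'\ell_k<q_j'\ell_j$ for some $j$. Consider the open set of interior $q$ for which $j$ uniquely maximizes $q_i\ell_i$ and $q_k/q_j>q_k'/q_j'$. It is nonempty: take $q_k/q_j$ strictly between $q_k'/q_j'$ and $\ell_j/\ell_k\in(0,\infty]$, and take the other coordinates small. It therefore contains a $q$ with $\hat C(r,q)=j$, which contradicts Eq. (3). ∎

#### 4.2.2. An Explicit Normalization Condition

Reference [1] observes that one normalized density cannot exceed another everywhere. The missing condition is that the same is true of mixtures.

**Definition 5.** A measurable map $\eta:\Gamma\to X^K$ is **balanced** if, for every $\theta\in\mathbb R^K$,

$$
\theta\cdot(\eta-\chi)\ge0\ \ \mu\text{-a.e.}\qquad\Longrightarrow\qquad\theta\cdot(\eta-\chi)=0\ \ \mu\text{-a.e.}
$$

Note that $\theta\cdot(\eta-\chi)=\sum_jb_j\ell_j$, where $b_j=(\theta_j-\theta\cdot\chi)\chi_j$. The vector $b$ ranges over all vectors whose coordinates sum to zero. Thus balance says that, for $\alpha,\beta\in X^K$, the inequality $\sum_j\alpha_j\ell_j\ge\sum_j\beta_j\ell_j$ holds almost everywhere only if equality does.

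**Lemma 6.** *If $\eta$ is balanced, then there is a bounded, positive probability density $Q$ with $\int\eta\,Q\,d\mu=\chi$.*

*Proof.* Since $\mu$ is nonzero and $\sigma$-finite, there is a bounded, positive probability density $Q_0$. Define

$$
\Phi(\theta)=\int e^{\theta\cdot(\eta-\chi)}Q_0\,d\mu,\qquad\mathcal N=\{\theta:\theta\cdot(\eta-\chi)=0\text{ a.e.}\}.
$$

The function $\Phi$ is smooth, because $\eta$ is bounded, and it is invariant under translation by the subspace $\mathcal N$. It dominates $\int[\theta\cdot(\eta-\chi)]_+Q_0\,d\mu$, which is continuous and positively homogeneous in $\theta$. By balance applied to $-\theta$, this integral is positive on $\mathcal N^\perp\setminus\{0\}$. Hence $\Phi(\theta)\ge c|\theta|$ on $\mathcal N^\perp$ for some $c>0$, and $\Phi$ attains a global minimum at some $\theta$. Set $Q=e^{\theta\cdot(\eta-\chi)}Q_0/\Phi(\theta)$. The equation $\nabla\Phi(\theta)=0$ is the required identity. ∎

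**Proposition 3 (Characterization of Bayes Classifiers).** *For any classifier $\hat C$, the following are equivalent:*

I. *$\hat C$ is a Bayes classifier of some model;*

II. *$\hat C$ is fully monotone and its induced posterior $\eta$ is balanced;*

III. *$\hat C$ is a Bayes classifier of a model with bounded densities.*

*In this case, the models for which $\hat C$ is Bayes are exactly $P_j=Q\eta_j/\chi_j$, where $Q$ is a positive probability density with $\int\eta\,Q\,d\mu=\chi$.*

*Proof.* Assume I, and take $q,q',j,k$ as in Eq. (3). Since $q$ is interior, $P_j(r)>0$. Applying Eq. (2) twice gives

$$
q_jq_k'P_j\ge q_kq_k'P_k\ge q_kq_j'P_j,
$$

so $\hat C$ is fully monotone. Let $Q=\sum_j\chi_jP_j>0$. By Eq. (8), $P_j=Q\eta_j/\chi_j$, and so $\int\eta\,Q\,d\mu=\chi$. Every function $\theta\cdot(\eta-\chi)$ thus has mean zero under $Q$, which implies balance. Hence I implies II, and every model for $\hat C$ has the stated form.

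Assume II. For any $Q$ as in the statement, the functions $P_j=Q\ell_j$ form a model, and $\hat C$ is a Bayes classifier of it by Lemma 5. Lemma 6 supplies a bounded such $Q$, which proves III. Finally, III implies I. ∎

**Remark 2.** For $K=2$, balance means that the ratio $\ell_2/\ell_1$ either equals one almost everywhere, or lies on each side of one on a set of positive measure. Thus Prop. 4 of Ref. [1] holds without compactness of $\Gamma$ and without positivity or boundedness of the ratio.

When the mixture density is not prescribed, normalization can be achieved at an arbitrarily small cost.

**Corollary 1.** *Suppose $\mu$ has no atoms, and let $\mathcal D_0$ be the infimum of $d(\hat C,C^\star)$ over the Bayes classifiers of all models. Then $\epsilon/3\le\mathcal D_0\le8\sqrt\epsilon$.*

*Proof.* The lower bound was shown in the proof of Prop. 2. For the upper bound, choose disjoint sets $\Lambda_1,\dots,\Lambda_K$ of positive measure whose union has $Q$-probability at most $\gamma>0$. Let $\eta'$ equal the $j$th vertex of $X^K$ on $\Lambda_j$, and equal $\eta$ elsewhere. If $\theta\cdot(\eta'-\chi)\ge0$ almost everywhere, then $\theta_j\ge\theta\cdot\chi$ for all $j$, so $\theta$ has equal coordinates. Thus $\eta'$ is balanced, and Lemma 6 yields a model with posterior $\eta'$. By Prop. 1, its Bayes classifier is within $8\sqrt\epsilon+\gamma$ of $\hat C$. Let $\gamma\to0$. ∎

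#### 4.2.3. Pairwise Classifiers Revisited

Monotone pairwise classifiers yield induced density ratios $\hat R_{j,k}(r)\in[0,\infty]$ with $\hat R_{j,j}=1$ and $\hat R_{k,j}=1/\hat R_{j,k}$ [1]. We take these to be measurable, but not necessarily self-consistent. Call $j$ the **pairwise winner** at an interior $q$ if $q_j/q_k>\hat R_{j,k}(r)$ for all $k\ne j$. There is at most one such class. The residual in the law of total probability of Ref. [1] is

$$
\tau(r)=1-\sum_j\frac{\chi_j}{\sum_k\chi_k\hat R_{j,k}(r)}. \tag{19}
$$

**Corollary 2.** *The residual $\tau(r)$ is the $\pi_\chi$-probability that no pairwise winner exists. If $\hat C$ returns the pairwise winner whenever there is one, then $\epsilon(r)\le\tau(r)$, and so*

$$
\mathcal D\le8\Big(\int\tau\,Q\,d\mu\Big)^{1/2}+2\nu.
$$

*Proof.* Class $j$ is the pairwise winner at $q(x)$ exactly when $x_k>(\chi_k\hat R_{j,k}/\chi_j)\,x_j$ for all $k\ne j$. By Eq. (7), the probability of this event is the $j$th summand in Eq. (19). If $J$ is the pairwise winner at $q(Z)$, it remains so at $q(Y)$. A trial can therefore fail only when $q(Z)$ has no winner. Now apply Prop. 2. ∎

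**Remark 3.** Corollary 2 covers one-versus-one majority voting. For positive, finite ratios, Stein and Mizzi [15] showed that $\tau\ge0$, with equality exactly in the consistent case. The corollary makes this quantitative, uniformly in $K$, and allows the ratios $0$ and $\infty$.

## 5. Sharpness and Practical Issues

### 5.1. Two Examples

Our first example shows that the exponent in Prop. 2 is optimal for every $K\ge3$.

**Example 1.** Let $\chi$ be uniform and $1<\rho\le1.1$. On the classes $1,2,3$, take the cyclic ratios $\hat R_{1,2}=\hat R_{2,3}=\hat R_{3,1}=\rho$. Let $f(x)$ be the pairwise winner among these three classes if there is one, and otherwise the least index minimizing $x_1,x_2,x_3$. By cyclic symmetry, $\eta=(\frac13,\frac13,\frac13,0,\dots,0)$. As in Corollary 2, a trial fails with probability at most

$$
\tau=1-\frac3{1+\rho+1/\rho}=\frac{(\rho-1)^2}{\rho^2+\rho+1}.
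$$

By Eq. (7), class 1 is both the pairwise winner and the value of $I_\eta$ with probability $1/(2+\rho)$. Hence

$$
\Pr[f(E)\ne I_\eta(E)]=\frac3{1+\rho+1/\rho}-\frac3{2+\rho}=\frac{3\sqrt\tau}{(\rho+2)\sqrt{\rho^2+\rho+1}}\ge\frac{\sqrt\tau}2.
$$

If $\Pr[f(E)\ne I_p(E)]=\delta$ for some $p\in X^K$, then $\|\eta-p\|\le\delta$, and Lemma 1 gives $\Pr[f(E)\ne I_\eta(E)]\le3\delta$. Thus $\delta\ge\sqrt\tau/6$.

Now let $\Gamma=[0,1)$ with Lebesgue measure and $Q=1$. On the $i$th of $K$ equal subintervals, apply this rule to the classes $i,i+1,i+2$ modulo $K$. Then $\nu=0$, and Eq. (8) gives

$$
\mathcal D\ge\sqrt\tau/6\ge\sqrt\epsilon/6.
$$

Here $\epsilon>0$ by Prop. 2, and $\epsilon\to0$ as $\rho\to1$.

Reference [1] asks whether its pairwise restrictions on the ratios suffice for normalization. They do not. In fact, even checking every set of $K-1$ classes is insufficient.

**Example 2.** Let $K\ge3$, and let $\Gamma$ be the set of interior points $r\in X^K$ with $r_K>1/K$, equipped with surface measure. Let $\hat C(r,q)$ be the least maximizer of $q_kr_k$. This classifier is fully monotone, by the first calculation in the proof of Prop. 3. For uniform $\chi$ we have $\eta(r)=r$. Since $\eta_K>\chi_K$ everywhere, $\eta$ is not balanced, and $\hat C$ is not Bayes.

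Now restrict $\hat C$ to a face $q_i=0$. For the uniform prevalence on this face, the induced posterior is $(r_k/(1-r_i))_{k\ne i}$. The range of this continuous map contains a neighborhood of the uniform vector: take $r_i=1/2$ if $i=K$, and $r_i$ small otherwise. For every $\theta$ with unequal coordinates, the function in Def. 5 is therefore negative on a nonempty open set. By Prop. 3, each of these restrictions is a Bayes classifier.

### 5.2. The Cost of Testing Consistency

Suppose that we know $\chi$, can sample inputs from $Q$, and can evaluate $\hat C$ at points of our choice. We use the following result on distribution testing [16, 17]; see also [18, Thm. 2]. Fix an error probability in $(0,1/2)$, and let $0<\delta\le1/4$. For any known $\chi$, one can distinguish $p=\chi$ from $\|p-\chi\|\ge\delta$ using $O(\sqrt K/\delta^2)$ independent samples from $p$. For uniform $\chi$, every such test needs $\Omega(\sqrt K/\delta^2)$ samples.

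**Proposition 4.** *Let $0<\delta\le1/8$. There is a test that distinguishes $\mathcal D=0$ from $\mathcal D\ge\delta$ with error probability at most $1/3$, using $O(\sqrt K/\delta^2)$ inputs and evaluations. For uniform $\chi$ and $Q=1$ on $[0,1)$, every such test, adaptive or not, needs $\Omega(\sqrt K/\delta^2)$ evaluations.*

*Proof.* By Prop. 2, $\mathcal D=0$ implies $\epsilon=\nu=0$, while $\mathcal D\ge\delta$ implies $\epsilon\ge\delta^2/256$ or $\nu\ge\delta/4$. Run $\lceil512/\delta^2\rceil$ independent trials at inputs drawn from $Q$, and reject if any fails. This detects the first alternative with probability at least $1-e^{-2}$, and almost surely does not reject when $\epsilon=0$. Labels at independent points $(r,q)$ are samples from $\bar\eta$, so the cited test detects the second alternative.

For the lower bound, suppose that a test uses at most $n$ evaluations. Divide $[0,1)$ into $N$ equal cells, where $N$ is a large multiple of $K$. Given samples from an unknown $p$, simulate the test as follows. Answer the first evaluation in each cell with a fresh sample, and repeat that answer for later evaluations in the same cell.

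Choose $p'\in X^K$ with each $Np_j'$ an integer and $\|p-p'\|\le K/N$, taking $p'=p$ if $p=\chi$. Consider a classifier that ignores $q$ and labels the cells by a uniformly random arrangement with $Np_j'$ cells of class $j$. The labels of successive new cells are then draws without replacement. Hence the transcript of the test on this classifier is within total variation distance $(n^2+nK)/N$ of the simulated transcript.

If $p=\chi$, this classifier is Bayes for $P_j=K\,\mathbb I(\hat C=j)$, so $\mathcal D=0$. If $\|p-\chi\|\ge2\delta$ and $N$ is large, then $\mathcal D\ge\nu=\|p'-\chi\|\ge\delta$. For large $N$, the simulation thus distinguishes these two cases from $n$ samples with error probability at most $2/5$. The cited lower bound gives $n=\Omega(\sqrt K/\delta^2)$. ∎

## 6. Discussion

### 6.1. On the Separate Roles of Monotonicity and Normalization

Proposition 3 divides probabilistic consistency into two conditions that behave differently. Monotonicity concerns one input at a time. It implies self-consistency, and Prop. 1 shows that it can be tested at a cost independent of $K$. Normalization couples all inputs and, by Example 2, all classes. It is the sole source of the factor $\sqrt K$ in Prop. 4. Indeed, if $\mu$ has no atoms and the mixture density is not prescribed, Corollary 1 shows that $O(1/\delta^2)$ evaluations distinguish $\mathcal D_0=0$ from $\mathcal D_0\ge\delta$.

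### 6.2. Limitations and Open Directions

Our proof relies on the stability of exponential laws under minima. We do not know whether a comparable estimate, independent of $K$, holds when prevalences are uniform on the simplex. We have also not determined the best coefficient of $\sqrt\epsilon$ in Eq. (1), which lies between $1/6$ and $8$. Finally, Construction 1 assumes that $\chi$ is known and uses the exact induced posterior. Propagating the errors made in estimating these quantities, and comparing the resulting model with labeled data, remain separate tasks.
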